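\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{assU}{Assumption (U)}
\newtheorem*{assR}{Assumption (R)}
\newtheorem*{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{E}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{On the price of backward sampling in particle Gibbs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chopin and Singh proved that backward sampling never increases the asymptotic
variance of particle Gibbs, provided that resampling is multinomial and that each
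potential depends on the current state alone. We study what remains of this
ordering without these two hypotheses.
First, we consider any marginally unbiased resampling scheme and any positive
path-dependent potentials at times $0,\dots,T$. Backward sampling, or ancestor
sampling, then loses at most a factor $2(T+1)/(T+2)$ in Dirichlet form and in
spectral gap, and the two used together lose at most a factor $T+1$. When the plain
sampler has a spectral gap, the same factors control the sum of the asymptotic and
stationary variances.
Second, both constants are best possible, for every $T\ge1$ and every number of
particles $N\ge2$. This is so in finite hidden Markov models with the bootstrap
proposal and residual or systematic resampling, and also with multinomial
resampling and another proposal. The examples for the spectral gaps, and for the
variance under one of the two steps alone, include the Gibbs update of a parameter.
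Third, a non-degenerate, marginally unbiased scheme that depends only on the
weights satisfies the ordering in all finite bootstrap models with $T=1$ if and
only if it gives multinomial offspring counts to randomly ordered particles.
\end{abstract}

\section{Introduction}

The particle Gibbs sampler \cite{ADH} updates the hidden trajectory of a
state-space model by running a particle filter that is forced to contain the
current trajectory. It is uniformly ergodic when the potentials are bounded
\cite{ALV}, but over a long horizon it seldom changes the early states. The usual
remedies are backward sampling \cite{Whiteley,LS} and its forward counterpart,
ancestor sampling \cite{LJS}. In strongly mixing models, with multinomial
resampling, backward sampling works with a number of particles that does not grow
with the horizon \cite{LSV,KLSV}. It has also been combined with lower variance
resampling \cite{KSV}; see \cite{FJLM} for a general treatment of conditional
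resampling, and \cite{Corenflos} for Metropolized versions of the backward step.

The theoretical reason to use backward sampling whenever it is available is a
theorem of Chopin and Singh \cite[Theorems 10 and 11]{CS}: it cannot increase the
lag-one autocovariance, or the asymptotic variance, of any function. No mixing
condition is needed, but there are two other hypotheses. Resampling is
multinomial, and the potential at time $t$ is a function of $x_t$ alone, as in the
bootstrap filter. The second restriction is presented in \cite[Section 2.2]{CS}
as a matter of exposition. As for the first, the same paper introduces conditional
residual and systematic resampling, and leaves open what is gained by adding
ancestor sampling to them \cite[Section 5.3]{CS}. We know of no general
comparison with plain particle Gibbs once either hypothesis is removed.

Our aim is to find the best such comparison. For a model with times $0,\dots,T$, let
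\[
 \kappa_T=\frac{2(T+1)}{T+2}.
\]
We first show that backward sampling and ancestor sampling are never worse than
plain particle Gibbs by more than the factor $\kappa_T<2$, in the sense of
Theorem~\ref{thm:upper}. This holds for all marginally unbiased resampling schemes
and all positive potentials, including those of non-Markovian models. If the two
steps are used together, the factor is $T+1$.

Our main result is that neither constant can be improved, for any $T\ge1$ and any
number of particles. We give two examples. In the first, only the resampling
scheme departs from the hypotheses of \cite{CS}: it is residual or systematic. In
the second, only the proposal does. Without a parameter, the examples approach
both constants for Dirichlet forms, and the constant $T+1$ for asymptotic
variances. With a parameter updated by a Gibbs step, they also approach $\kappa_T$
for asymptotic variances, and both constants for spectral gaps. The mechanism is
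that backward sampling replaces a two-way move between two trajectories by a
one-way cycle through $T+2$ trajectories. In particular, the resulting kernel is
not reversible. Reversibility has been stated for potentials that depend on two
consecutive states \cite[Section 3]{LSV}; by our second example, only invariance
holds in that generality.

Finally, we show that the failure of the ordering is not peculiar to residual or
systematic resampling. Among non-degenerate schemes that depend only on the
weights, and up to the order of the particles, the ordering characterises
multinomial resampling.

The proof of the general bound combines known ideas: the partially collapsed
Gibbs steps of \cite{LJS,LS}, the description of Gibbs steps as projections
\cite{LWK}, and a classical inequality for products of projections
\cite{Halperin}. That extra Gibbs updates may slow down a chain is known for spin
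systems \cite{Holroyd}.

Section~\ref{sec:def} defines the samplers and writes them as products of
projections. Section~\ref{sec:upper} proves the general bound, and
Section~\ref{sec:sharp} shows that it is sharp. Section~\ref{sec:char} contains
the characterisation of multinomial resampling, and Section~\ref{sec:disc}
discusses what is left open.

\section{Definition of the samplers}\label{sec:def}

\subsection{Notation}

We write $m{:}n$ for $\{m,\dots,n\}$, and use the same notation for vectors, as
in $x_{0:t}$ or $X_t^{1:N}$. The horizon $T\ge1$ and the number of particles
$N\ge2$ are fixed.

Let $K$ be a Markov kernel, not necessarily reversible, with invariant law $\Q$.
We let it act on the real Hilbert space $L^2_0(\Q)$ of centred functions. Its
Dirichlet form and its spectral gap are
\[
 \D_K(f)=\langle f,(I-K)f\rangle
 =\tfrac12\int\Q(\dd z)K(z,\dd z')\{f(z)-f(z')\}^2,
 \qquad \Gap(K)=1-\|K\|.
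\]
If $\Gap(K)>0$, the stationary ergodic averages of $f\in L_0^2(\Q)$ have
asymptotic variance $v(f,K)=\|f\|^2+2\sum_{k\ge1}\langle f,K^kf\rangle$. It is
convenient to work with
\[
 V(f,K)=v(f,K)+\|f\|^2=2\langle f,(I-K)^{-1}f\rangle .
\]
Note that $V(f,K')>cV(f,K)$ with $c\ge1$ implies $v(f,K')>c\,v(f,K)$. As in
\cite{CS}, we say that $K'$ dominates $K$ \emph{at lag one} if $\D_{K'}\ge\D_K$,
and \emph{in efficiency} if $v(f,K')\le v(f,K)$ for all $f$.

\subsection{The target distribution}

Let $\X$ be a Polish space. Let $m_0(x_0)$ be a probability density and
$m_t(x_{t-1},x_t)$ be transition densities, with respect to a $\sigma$-finite
measure. The potentials $G_t(z_t)>0$ may depend on the whole path $z_t=x_{0:t}$.
The target is $\Q=\gamma/\Z$, where
\[
 \gamma(\dd z_T)=m_0(x_0)G_0(x_0)\prod_{t=1}^T m_t(x_{t-1},x_t)G_t(z_t)\,\dd x_{0:T}
\]
and the total mass $\Z$ of $\gamma$ is finite. We call the model a
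\emph{bootstrap model} if each $G_t$ depends on $x_t$ alone. A hidden Markov model
with transition densities $p_t$ and likelihoods $g_t$, simulated with proposals
$m_t$, corresponds to
\begin{equation}\label{eq:guided}
 G_t(x_{t-1},x_t)=\frac{p_t(x_{t-1},x_t)\,g_t(x_t)}{m_t(x_{t-1},x_t)} .
\end{equation}
The weight of the continuation $x_{t+1:T}$ of a path $z_t$ is
\[
 \ell_t(z_t,x_{t+1:T})=\prod_{r=t+1}^T m_r(x_{r-1},x_r)G_r(z_r),\qquad \ell_T=1 .
\]

\subsection{The extended target and the four kernels}

The particle filter draws $X_0^{1:N}$ independently from $m_0$. At time $t$, the
particles have paths $Z_t^{1:N}$ and normalised weights $W_t^n\propto G_t(Z_t^n)$.
The filter draws ancestors $A_t^{1:N}$ from a resampling distribution $\varrho_t$,
which may depend on $Z_t^{1:N}$. Then, independently for each $n$, it extends the
path $Z_t^{A_t^n}$ by a state $X_{t+1}^n$ drawn from $m_{t+1}$. Let $S_t$ collect
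the states up to time $t$ and the ancestors $A_{0:t-1}^{1:N}$, and let $\psi_t$ be
its law. The following condition, taken from \cite[Section 5]{CS}, is in force
throughout.

\begin{assU}
The scheme is marginally unbiased: $\varrho_t(A_t^n=i)=W_t^i$ for all $n$ and $i$.
\end{assU}

Multinomial resampling satisfies (U). So do residual, stratified and systematic
resampling, once their output is randomly permuted or cycled.

Fix a reference path $x_{0:T}$. The conditional filter is built from two
operations.
\begin{itemize}
\item[(I)] Draw a uniform label $n$ and set $X_0^n=x_0$. Draw the other particles
independently from $m_0$.
\item[(C$_t$)] Given a label $b$, draw a uniform label $n$, and then $A_t^{1:N}$
from $\varrho_t(\,\cdot\mid A_t^n=b)$. Set $X_{t+1}^n=x_{t+1}$, and move the other
particles as in the particle filter.
\end{itemize}
The particles with labels other than $n$ are called \emph{free}. For
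$y\in\X^{T-t}$, define probabilities on $1{:}N$ by
\[
 \beta_t(i\mid S_t,y)\ \propto\ G_t(Z_t^i)\,\ell_t(Z_t^i,y).
\]
Thus $\beta_T=W_T$. In a bootstrap model and for $t<T$, this is the usual rule
$\beta_t(i\mid S_t,x_{t+1:T})\propto W_t^i\,m_{t+1}(X_t^i,x_{t+1})$.

There are two ways to generate $S_T$. The \emph{ordinary pass} performs (I),
(C$_0$), \dots, (C$_{T-1}$), each time taking for $b$ the label $n$ of the previous
operation. The \emph{ancestor sampling pass} is the same, except that the label
$b$ used in (C$_t$) is drawn from $\beta_t(\,\cdot\mid S_t,x_{t+1:T})$.

There are also two ways to extract a new path. \emph{Tracing} draws $J_T$ from
$W_T$ and returns $Z_T^{J_T}$. \emph{Backward sampling} draws $J_t$ from
$\beta_t(\,\cdot\mid S_t,x'_{t+1:T})$ and sets $x'_t=X_t^{J_t}$, for
$t=T,\dots,0$. This gives four kernels on $\X^{T+1}$:
\begin{center}
\begin{tabular}{l|cc}
 & tracing & backward sampling\\\hline
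ordinary pass & $P$ & $P_B$\\
ancestor sampling pass & $P_A$ & $P_{AB}$
\end{tabular}
\end{center}
Here $P$ is plain particle Gibbs. In a bootstrap model with multinomial
resampling, $P_B$ is the CPF-BS kernel of \cite{CS}.

We also allow $m_t$ and $G_t$ to depend on a parameter $\theta$ with prior $\nu$.
The posterior is then proportional to $\nu(\dd\theta)\gamma_\theta(\dd z_T)$, and
$\Q$ denotes its marginal on paths. Each of the four kernels starts by drawing
$\theta$ from its conditional distribution given the reference path, and is again
a kernel on $\X^{T+1}$.

For a fixed parameter, the extended target of \cite{ADH} is the law $\pi$ of a
pair $(S_T,B_T)$ given by
\[
 \pi(\dd s_T,b)=\frac1{N\Z}\,\psi_T(\dd s_T)
 \Bigl\{\prod_{r<T}\bar G_r\Bigr\}G_T(z_T^b),
 \qquad \bar G_r=\frac1N\sum_{n=1}^N G_r(z_r^n).
\]
If there is a parameter, we give it its marginal posterior law and include it in
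$S_0$. Let $X^\star=Z_T^{B_T}$, and let $B_t$ be the label of this path at time
$t$. Define
\[
 \HH_{-1}=\sigma(X^\star),\qquad
 \HH_t=\sigma(S_t,X^\star_{t+1:T}),\quad t\in0{:}T,
\]
and let $E_t$ be the conditional expectation given $\HH_t$ under $\pi$. These
$\sigma$-fields are not nested. We identify a function $f$ of the path with the
random variable $f(X^\star)$.

\begin{prop}\label{prop:proj}
Under $\pi$, the path $X^\star$ has law $\Q$. As operators on $L^2(\Q)$,
\begin{align*}
 P&=E_{-1}E_T, & P_B&=E_{-1}E_T\cdots E_0,\\
 P_A&=E_{-1}E_0\cdots E_T, & P_{AB}&=E_{-1}(E_0\cdots E_T)(E_T\cdots E_0).
\end{align*}
Hence the four kernels leave $\Q$ invariant, $P$ and $P_{AB}$ are self-adjoint and
positive semi-definite, and $P_A$ is the adjoint of $P_B$.
\end{prop}

\begin{proof}
We compute for a fixed parameter. The parameter only adds its own draw to the
passage from $\HH_{-1}$ to $\HH_0$. We claim that $(S_t,B_t,X^\star_{t+1:T})$ has
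law
\begin{equation}\label{eq:marg}
 \frac1{N\Z}\,\psi_t(\dd s_t)\Bigl\{\prod_{r<t}\bar G_r\Bigr\}
 G_t(z_t^b)\,\ell_t(z_t^b,y)\,\dd y .
\end{equation}
For $t=T$ this is the definition of $\pi$. Suppose that it holds at time $t+1$,
with label $n$, and put $b=a_t^n$. By (U) and the definition of $\ell_t$,
\begin{gather*}
 \bar G_t\,\varrho_t(a_t^{1:N})
 =\frac1N\,G_t(z_t^b)\,\varrho_t(a_t^{1:N}\mid A_t^n=b),\\
 m_{t+1}(x_t^b,x_{t+1}^n)\,G_{t+1}(z_{t+1}^n)\,\ell_{t+1}(z_{t+1}^n,y)
 =\ell_t\bigl(z_t^b,(x_{t+1}^n,y)\bigr).
\end{gather*}
So \eqref{eq:marg} at time $t+1$ is the product of \eqref{eq:marg} at time $t$ and
the probability kernel (C$_t$). This proves the claim. Similarly, \eqref{eq:marg}
at time $0$ is the product of $\Q$ and the kernel (I).

It follows that $X^\star\sim\Q$, and that the ordinary pass samples $S_T$ given
$X^\star$. By \eqref{eq:marg}, the law of $B_t$ given $\HH_t$ is
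$\beta_t(\,\cdot\mid S_t,X^\star_{t+1:T})$. Therefore tracing samples $X^\star$
given $\HH_T$, and one step of the ancestor sampling pass samples
$(S_{t+1},X^\star_{t+2:T})$ given $\HH_t$. This yields the formulas for $P$ and
$P_A$.

Now let $\varphi_t(S_t,y)$ be the mean value of $f$ at the output of backward
sampling, when $x'_{t+1:T}=y$ has already been drawn. Then $\varphi_{-1}=f$ and
\[
 \varphi_t(S_t,y)=\sum_{i=1}^N\beta_t(i\mid S_t,y)\,
 \varphi_{t-1}\bigl(S_{t-1},(X_t^i,y)\bigr).
\]
By induction, $\varphi_t(S_t,X^\star_{t+1:T})=E_t\cdots E_0f$. Taking $t=T$ yields
the formulas for $P_B$ and $P_{AB}$.
\end{proof}

Being adjoint, $P_A$ and $P_B$ have the same Dirichlet form, the same spectral gap
and the same asymptotic variances. We therefore state our results for $P_B$ only.

\section{A general comparison with particle Gibbs}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Assume \textup{(U)}, and let $(K,c)$ be either $(P_B,\kappa_T)$ or $(P_{AB},T+1)$.
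For every model, with or without a parameter, and every $f\in L^2_0(\Q)$,
\[
 \D_P(f)\le c\,\D_K(f),\qquad \Gap(P)\le c\,\Gap(K).
\]
If $\Gap(P)>0$, then also $V(f,K)\le c\,V(f,P)$.
\end{theorem}

\begin{proof}
Put $f_{-1}=f$ and $f_t=E_tf_{t-1}$. Among $\HH_T$-measurable variables, $E_Tf$ is
the closest to $f$. Hence
\[
 \D_P(f)=\|f-E_Tf\|^2\le\|f-f_T\|^2 .
\]
By the theorem of Pythagoras and the Cauchy--Schwarz inequality,
\[
 \D_{P_{AB}}(f)=\|f\|^2-\|f_T\|^2=\sum_{t=0}^T\|f_{t-1}-f_t\|^2
 \ge\frac{\|f-f_T\|^2}{T+1}\ge\frac{\D_P(f)}{T+1}.
\]
Since $\D_{P_B}(f)=\|f\|^2-\langle f,f_T\rangle$, we also have
\begin{equation}\label{eq:half}
 2\D_{P_B}(f)=\D_{P_{AB}}(f)+\|f-f_T\|^2\ge\D_{P_{AB}}(f)+\D_P(f).
\end{equation}
As $1+1/(T+1)=2/\kappa_T$, both bounds on Dirichlet forms follow.

The operators $P$ and $P_{AB}$ are self-adjoint and positive semi-definite, so
their gaps are the infima of their Dirichlet forms on the unit sphere. This gives
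the bound on $\Gap(P_{AB})$. Next, for $h\in L_0^2(\Q)$,
\[
 |\langle h,P_Bf\rangle|=|\langle E_Th,f_T\rangle|
 \le\langle h,Ph\rangle^{1/2}\langle f,P_{AB}f\rangle^{1/2}.
\]
Thus
\begin{equation}\label{eq:norm}
 \|P_B\|\le\bigl(\|P\|\,\|P_{AB}\|\bigr)^{1/2}
 \le\tfrac12\bigl(\|P\|+\|P_{AB}\|\bigr),
\end{equation}
which gives the bound on $\Gap(P_B)$.

Finally, let $h=(I-K)^{-1}f$, so that $\langle f,h\rangle=\D_K(h)=V(f,K)/2$. Then
\[
 \langle f,h\rangle^2\le\langle f,(I-P)^{-1}f\rangle\,\D_P(h)
 \le\tfrac12V(f,P)\,c\,\langle f,h\rangle,
\]
and the last bound follows.
\end{proof}

\begin{remark}
The theorem also controls the estimation of the parameter. If $\phi(\theta)$ is
centred and square integrable, and $f$ is its conditional expectation given the
path, its autocovariance at lag $k\ge1$ is $\langle f,K^{k-1}f\rangle$. Its
asymptotic variance is therefore $\operatorname{Var}(\phi)+V(f,K)$.

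Moreover, \eqref{eq:norm} carries known rates for $P$ over to ancestor sampling in
non-Markovian models. With multinomial resampling, bounded potentials and no
parameter, \cite[Theorem 1]{ALV}, applied with paths as states, gives
$\|P\|=O(1/N)$. Hence $\|P_A\|=O(N^{-1/2})$.
\end{remark}

\section{Sharpness of the constants}\label{sec:sharp}

The following condition holds for residual, stratified and systematic resampling.

\begin{assR}
When all the weights are equal, every particle has exactly one offspring.
\end{assR}

We consider two settings, each of which drops just one hypothesis of \cite{CS}.
\emph{Setting I} consists of bootstrap models, with any given scheme that
satisfies (U) and (R). \emph{Setting II} consists of hidden Markov models with
potentials \eqref{eq:guided}, with multinomial resampling.

\begin{theorem}\label{thm:sharp}
Let $T\ge1$, $N\ge2$, $1\le c<\kappa_T$ and $1\le c'<T+1$. The following hold in
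each of Settings I and II.
\begin{enumerate}
\item[(i)] There are a model with finite $\X$, no parameter and $\Gap(P)>0$, and
functions $u$ and $f$, such that
\[
 \D_P(u)>c\,\D_{P_B}(u),\qquad \D_P(u)>c'\,\D_{P_{AB}}(u),\qquad
 V(f,P_{AB})>c'\,V(f,P).
\]
\item[(ii)] There are a model with finite $\X$, a finitely valued parameter and
$\Gap(P)>0$, and a function $f$, such that
\[
 V(f,P_B)>c\,V(f,P),\qquad \Gap(P)>c\,\Gap(P_B),\qquad
 \Gap(P)>c'\,\Gap(P_{AB}).
\]
In fact $P_B$ has, on $L_0^2(\Q)$, a real eigenvalue larger than $1-\Gap(P)/c$.
\end{enumerate}
\end{theorem}

The last sentence shows that the loss concerns the actual rate of convergence, and
not only the norm of one step. We first construct two models in which backward
sampling runs around a cycle, and then deduce the theorem.

\subsection{Construction of the cycle}

For $j\in0{:}T+1$, let $\xi_j\in\{0,1\}^{T+1}$ be the path made of $j$ ones
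followed by zeros, and put $\xi_{-1}=\xi_{T+1}$. Both models depend on a small
$\delta>0$. Limits are taken as $\delta\to0$, with $T$ and $N$ fixed.

\medskip\noindent\textbf{Model I.}
Let $\X=\{0,1,\dagger\}$ and $p=\delta^{2T+2}$. The chain starts at $1$ with
probability $p$, and at $0$ otherwise. The state $\dagger$ is absorbing, and
\[
 m_t(1,0)=\delta,\quad m_t(1,1)=1-\delta,\quad
 m_t(0,0)=\delta^2,\quad m_t(0,\dagger)=1-\delta^2 .
\]
The potentials are $G_t=1$ for $t<T$, and
\[
 G_T(1)=\delta^{-1},\qquad G_T(0)=1,\qquad G_T(\dagger)=\delta^{4T+3}.
\]
We set $\varepsilon=(N-1)\,p\,\delta^{2T}=(N-1)\,\delta^{4T+2}$.

\medskip\noindent\textbf{Model II.}
Let $\X=\{0,1\}$. The hidden chain starts at $0$ with probability $\delta$. From
$1$ it moves to either state with probability $1/2$, and $0$ is absorbing. The
likelihoods are $g_t(1)=1$ and $g_t(0)=\delta$. The proposal has the same initial
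law and the same absorbing state, but it moves from $1$ to $0$ only with
probability $\eta=\delta^{T+4}$. Thus $G_0=g_0$ and, for $t\ge1$,
\[
 G_t(1,1)=\frac1{2(1-\eta)},\qquad G_t(1,0)=\frac1{2\delta^{T+3}},\qquad
 G_t(0,0)=\delta .
\]
The value of $G_t(0,1)$ is irrelevant. We set $\varepsilon=\delta^{T+2}$.

\medskip
Define the \emph{flux} of a kernel $K$ by $F_K(z,z')=\gamma(z)K(z,z')$.

\begin{prop}\label{prop:cycle}
Consider Model I in Setting I, or Model II in Setting II. For distinct paths $z$
and $z'$ of positive mass,
\begin{align*}
 \varepsilon^{-1}F_P(z,z')&\to
 \one\bigl[\{z,z'\}=\{\xi_0,\xi_{T+1}\}\bigr],\\
 \varepsilon^{-1}F_{P_B}(z,z')&\to
 \one\bigl[(z,z')=(\xi_j,\xi_{j-1})\text{ for some }j\in0{:}T+1\bigr].
\end{align*}
\end{prop}

Thus plain particle Gibbs jumps between $\xi_0$ and $\xi_{T+1}$ in both
directions. Backward sampling keeps the jump from $\xi_0$ to $\xi_{T+1}$, but
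breaks the return into $T+1$ small moves.

\begin{proof}
It is enough to check the following four statements.
\begin{enumerate}
\item[(a)] For $K=P$ and $K=P_B$, we have $F_K(\xi_0,\xi_{T+1})\sim\varepsilon$,
and $F_K(\xi_0,\xi_k)=o(\varepsilon)$ for $k\in1{:}T$.
\item[(b)] $F_P(\xi_j,\xi_k)=o(\varepsilon)$ for distinct $j,k\ge1$.
\item[(c)] $F_{P_B}(\xi_j,\xi_k)=o(\varepsilon)$ for $j\ge1$ and
$k\in0{:}T+1$ with $k\notin\{j-1,j\}$.
\item[(d)] The paths other than the $\xi_j$ have $\gamma$-mass $o(\varepsilon)$.
\end{enumerate}
Indeed, by invariance, the total flux into a path equals the total flux out of it.
So the paths in (d) can be neglected in both directions. The limit for $P$ then
follows from (a), (b) and reversibility. For $P_B$, all the fluxes off the cycle
are $o(\varepsilon)$. Balance at each $\xi_j$ shows that the fluxes along the
cycle agree up to $o(\varepsilon)$, and (a) gives their common value.

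\medskip\noindent\emph{Model I.}
By (R), the system consists of the reference and $N-1$ independent free paths of
the chain $m$. A path of positive mass that is not one of the $\xi_j$ ends at
$\dagger$, which gives (d). Also,
\[
 \gamma(\xi_0)\sim\delta^{2T},\qquad
 \gamma(\xi_j)\le p\,\delta^{2(T-j)+1},\quad j\in1{:}T+1 .
\]
Let $\mathcal A$ be the event that some free path starts at $1$. Its probability
is $(N-1)\,p\,\{1+o(1)\}$.

Let the reference be $\xi_0$. Outside $\mathcal A$ no particle is ever in state
$1$, so no $\xi_k$ with $k\ge1$ can be returned. Given $\mathcal A$, with
probability tending to one, some free path equals $\xi_{T+1}$ and $J_T$ selects a
particle in state $1$. Both kernels then return $\xi_{T+1}$, because $1$ can only
be reached from $1$. This proves (a).

Let the reference be $\xi_j$ with $j\ge1$. The event $\mathcal A$ contributes at
most $Np^2/\delta=o(\varepsilon)$ to any flux. Outside $\mathcal A$, the only
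particles in state $1$ are those of the reference, at times $t<j$. So $P$ returns
no $\xi_k$ with $k\notin\{0,j\}$, which proves (b), and $P_B$ returns no $\xi_k$
with $k>j$.

For $P_B$ to return $\xi_k$ with $k\le j-2$, a free path started at $0$ must still
be at $0$ at time $j-1$. This has probability at most $N\delta^{2(j-1)}$. In
addition, the draws at times $j-1$ and $j-2$ must both select state $0$, all later
output states being $0$. In each of these draws, a particle in state $0$ has
$\delta$ times the weight of the reference particle; this is also true of the
terminal draw, when $j-1=T$. The flux is therefore at most
\[
 p\,\delta^{2(T-j)+1}\cdot N\delta^{2(j-1)}\cdot(N\delta)^2
 =N^3p\,\delta^{2T+1}=o(\varepsilon),
\]
which proves (c).

\medskip\noindent\emph{Model II.}
Only the $\xi_j$ have positive mass, so (d) is void. We have
\[
 \gamma(\xi_0)=\varepsilon,\qquad
 \gamma(\xi_j)\le\delta^{T+1-j},\quad j\in1{:}T+1 .
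\]
Let $\mathcal A$ now be the event that some free particle moves from $1$ to $0$.
Its probability is at most $NT\eta=o(\varepsilon)$, so it can be neglected in every
flux. Outside $\mathcal A$, a free particle has potential $\delta$ if it is in
state $0$. Every particle in state $1$ has potential in $[1/2,1]$. Given
$x'_{t+1}=0$, the backward weight of a particle is proportional to its potential,
multiplied by $1/2$ if its state is $1$.

Let the reference be $\xi_0$. With probability $1-O(\delta)$, all the free
particles start at $1$, never choose the reference as their ancestor, and stay at
$1$, and $J_T$ selects one of them. This proves (a).

Let the reference be $\xi_j$ with $j\in1{:}T$. At time $j$ its potential is
$1/(2\delta^{T+3})$. Hence, except on an event of probability
$O(\delta^{T+3})=o(\varepsilon)$, every draw among the particles of time $j$
selects the reference, whether it is a resampling draw, a terminal draw or a
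backward draw. All later particles then descend from the reference and are in
state $0$. So $P$ returns $\xi_j$, which together with reversibility proves (b).
Likewise, $P_B$ returns some $\xi_k$ with $k\le j$.

It remains to treat $k\le j-2$, for $j\in2{:}T+1$. At times $t<j$ the reference
has potential at least $1/2$, so a particle whose path is identically zero has at
most $2N\delta$ offspring on average. At time $0$ there are at most $N\delta$ such
particles on average. One is therefore present at time $j-1$ with probability
$O(\delta^j)$. Outside $\mathcal A$, these are the only particles in state $0$
before time $j$. Each of the draws at times $j-1$ and $j-2$ selects state $0$ with
conditional probability at most $4N\delta$. The flux is therefore
$O(\delta^{T+1-j}\delta^j\delta^2)=o(\varepsilon)$, which proves (c).
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}(i)}

In both models, $P(z,z')>0$ for all paths of positive mass, because a free lineage
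may follow $z'$ and be selected. Hence $\Gap(P)>0$.

Let $u(\xi_j)=j/(T+1)$ for $j\in0{:}T+1$, and $u=0$ elsewhere. Centring $u$ does
not change its Dirichlet forms. By Proposition~\ref{prop:cycle},
\begin{equation}\label{eq:dirlim}
 \frac{\Z}{\varepsilon}\,\D_P(u)\to1,\qquad
 \frac{\Z}{\varepsilon}\,\D_{P_B}(u)\to
 \frac12\Bigl\{1+\frac{T+1}{(T+1)^2}\Bigr\}=\frac1{\kappa_T}.
\end{equation}
By \eqref{eq:half}, $\D_{P_{AB}}\le2\D_{P_B}-\D_P$, so
\[
 \limsup_{\delta\to0}\frac{\Z}{\varepsilon}\,\D_{P_{AB}}(u)
 \le\frac2{\kappa_T}-1=\frac1{T+1}.
\]
This proves the first two inequalities for small $\delta$.

Now take $f=(I-P)u$, so that $V(f,P)=2\D_P(u)$. As $P_{AB}$ is self-adjoint, the
Cauchy--Schwarz inequality gives
\[
 \D_P(u)^2=\langle f,u\rangle^2\le\tfrac12V(f,P_{AB})\,\D_{P_{AB}}(u).
\]
Hence $V(f,P_{AB})/V(f,P)\ge\D_P(u)/\D_{P_{AB}}(u)>c'$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}(ii)}

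The last argument does not apply to $P_B$, which is not reversible. A one-way
cycle still transports mass between $\xi_0$ and $\xi_{T+1}$ at the full rate. We
therefore use the parameter to superpose two cycles that run in opposite
directions.

\medskip\noindent\emph{The model.}
Add new states $s_1,\dots,s_T$, and let $\zeta_j$ be the constant path at $s_j$.
Let $z\mapsto\bar z$ be the reflection that exchanges $0$ with $1$, exchanges $s_j$
with $s_{T+1-j}$, and fixes $\dagger$. The parameter indexes the following models,
whose prior weights we leave unnormalised.
\begin{itemize}
\item Model I or Model II, according to the setting, with weight $1/\varepsilon$.
\item For each $j\in1{:}T$, a \emph{link} with weight $1/\delta$. It has unit
potentials, and its chain follows $\xi_j$ or $\zeta_j$, with probability $1/2$
each. These two paths differ at all times, so this is a Markov chain with
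deterministic transitions.
\item The model concentrated on $\xi_0$, with unit potentials and weight
$\Lambda$.
\item The reflections of all these models, with the same weights.
\end{itemize}
Let $\mu=\sum_\theta\nu(\theta)\gamma_\theta$, which is proportional to $\Q$. The
flux of the resulting kernel on paths is the weighted sum of the individual
fluxes:
\[
 F_K(z,z')=\mu(z)K(z,z')=\sum_\theta\nu(\theta)\gamma_\theta(z)K_\theta(z,z').
\]
In a link, $P$ and $P_B$ coincide. Their contribution to the flux is symmetric,
and equals a positive constant times $1/\delta$. The supports of the individual
models form a connected family, so $P$ is irreducible and $\Gap(P)>0$. By
Theorem~\ref{thm:upper}, $\Gap(P_B)>0$ as well.

Put $a=\xi_{T+1}$ and $b=\xi_0=\bar a$. The weight $\Lambda$ affects no flux
between distinct paths, and no mass other than $M=\mu(a)=\mu(b)$, which tends to
infinity with $\Lambda$.

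\medskip\noindent\emph{Asymptotic variances.}
Define
\[
 L_Kh(z)=\sum_{z'}F_K(z,z')\{h(z)-h(z')\},\qquad
 D_K(h)=\sum_zh(z)L_Kh(z).
\]
Then $D_K(h)=\frac12\sum_{z,z'}F_K(z,z')\{h(z)-h(z')\}^2$. For $K=P$ or $K=P_B$,
let $h$ solve $L_Kh=\one_a-\one_b$, and set
\[
 R_K=h(a)-h(b)=D_K(h).
\]
We claim that, as $\delta\to0$,
\begin{equation}\label{eq:res}
 R_P\to\frac12,\qquad R_{P_B}\to\frac{T+1}{T+2}.
\end{equation}

Extend $u$ by setting $u(\zeta_j)=u(\bar\xi_{T+1-j})=j/(T+1)$, and $u=0$ on the
remaining paths. Since $u(a)-u(b)=1$,
\begin{equation}\label{eq:test}
 1=\sum_zu(z)L_Kh(z)=\sum_{z,z'}F_K(z,z')\,u(z)\{h(z)-h(z')\}.
\end{equation}
The links contribute nothing to this sum, because their flux is symmetric and $u$
takes the same value at both ends.

For every pair of paths, $F_K(z,z')\{h(z)-h(z')\}^2\le2R_K$. This has two
consequences. First, in \eqref{eq:test} we may replace the fluxes of Model I or
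II, and of its reflection, by their limits in Proposition~\ref{prop:cycle}, at a
cost of $o(1)R_K^{1/2}$. Second, put $h_j=h(\xi_j)$ and
$\bar h_j=h(\bar\xi_{T+1-j})$. For $j\in1{:}T$ these two paths are linked to
$\zeta_j$, so $h_j-\bar h_j=O(\delta^{1/2})R_K^{1/2}$. For $j=0$ and $j=T+1$ we
have $h_j=\bar h_j$.

For $K=P$, only a flux $2$ in each direction between $a$ and $b$ remains, so
$1=2R_P+o(1)R_P^{1/2}$. For $K=P_B$, the two cycles give
\begin{align*}
 1&=\sum_{j=1}^{T+1}\frac{j}{T+1}(h_j-h_{j-1})
   +\sum_{j=1}^{T+1}\frac{j-1}{T+1}(\bar h_{j-1}-\bar h_j)
   +h(a)-h(b)+o(1)R_{P_B}^{1/2}\\
  &=\Bigl(\frac1{T+1}+1\Bigr)R_{P_B}+o(1)R_{P_B}^{1/2}.
\end{align*}
This proves \eqref{eq:res}, so that $R_{P_B}/R_P\to\kappa_T$.

The function $f=\one_a-\one_b$ is centred, and $(I-K)(Mh)=f$. Hence
$V(f,K)=2M^2R_K/\sum_z\mu(z)$, and $V(f,P_B)/V(f,P)=R_{P_B}/R_P$. This proves the
inequality for variances, for small $\delta$ and any $\Lambda$.

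\medskip\noindent\emph{Spectral gaps.}
As in \eqref{eq:dirlim}, $D_P(u)\to2$ and $D_{P_B}(u)\to2/\kappa_T$. By
\eqref{eq:half}, $\limsup D_{P_{AB}}(u)\le2/(T+1)$. We can therefore fix $\delta$
such that
\begin{equation}\label{eq:fix}
 R_{P_B}>c\,R_P,\qquad c'R_P\,D_{P_{AB}}(u)<1 .
\end{equation}
We now let $\Lambda$, and hence $M$, tend to infinity.

For any function $h$, the symmetry of $L_P$ and the Cauchy--Schwarz inequality
give $\{h(a)-h(b)\}^2\le R_PD_P(h)$. By irreducibility, there is thus a constant
$C$, independent of $\Lambda$, such that
\[
 \sum_z\mu(z)\Bigl\{h(z)-\frac{h(a)+h(b)}2\Bigr\}^2
 \le\Bigl(\frac{MR_P}2+C\Bigr)D_P(h).
\]
On the other hand, $\sum_z\mu(z)\{u(z)-r\}^2\ge M/2$ for every real $r$. Therefore
\begin{equation}\label{eq:gaps}
 \Gap(P)\ge\frac{2+o(1)}{MR_P},\qquad
 \Gap(P_{AB})\le\frac{2D_{P_{AB}}(u)}M .
\end{equation}
With \eqref{eq:fix}, this proves the inequality for $\Gap(P_{AB})$.

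For real $\lambda$, consider the linear system
\[
 h(a)=1,\qquad h(b)=-1,\qquad
 L_{P_B}h(z)=\lambda\,\mu(z)h(z)\quad\text{for }z\notin\{a,b\}.
\]
It does not involve $\Lambda$. As $P_B$ is irreducible, it has a unique solution
when $\lambda=0$. It thus has a unique solution $h^\lambda$, continuous in
$\lambda$, for $\lambda$ near $0$. By uniqueness,
$h^\lambda(\bar z)=-h^\lambda(z)$. So $h^\lambda$ is centred, and it is an
eigenfunction of $P_B$ with eigenvalue $1-\lambda$ as soon as
\[
 L_{P_B}h^\lambda(a)=\lambda M .
\]
At $\lambda=0$, the function $L_{P_B}h^0$ is a multiple of $\one_a-\one_b$, so the
left-hand side equals $2/R_{P_B}$. By the intermediate value theorem, for large
$M$ there is a root $\lambda\sim2/(MR_{P_B})$. By \eqref{eq:fix} and
\eqref{eq:gaps}, $\Gap(P_B)\le\lambda<\Gap(P)/c$ for large $M$. \qed

\section{A characterisation of multinomial resampling}\label{sec:char}

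In this section there is no parameter. We ask for which resampling schemes the
results of \cite{CS} hold exactly as stated, with constant $1$.

Consider a scheme that depends only on the normalised weights $w^{1:N}$, and let
$O^i$ be the number of offspring of particle $i$. We call the scheme
\emph{non-degenerate} if $0<O^i<N$ has positive probability, for every $i$ and
every vector of positive weights. Multinomial, residual and systematic resampling
are non-degenerate. Let $\rho_w$ be the law of $O^{1:N}$ when the particles are
presented to the scheme in a uniformly random order.

\begin{theorem}\label{thm:char}
Let $N\ge2$, and consider a non-degenerate scheme that satisfies \textup{(U)} and
depends only on the weights. The following statements are equivalent. In the first
three, the property is required for all bootstrap models with $T=1$ and finite
$\X$.
\begin{enumerate}
\item[(i)] $P_B$ is reversible.
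\item[(ii)] $P_B$ dominates $P$ at lag one.
\item[(iii)] $P_B$ dominates $P$ in efficiency.
\item[(iv)] For every vector $w$ of positive weights, $\rho_w$ is the multinomial
distribution with parameters $N$ and $w$.
\end{enumerate}
\end{theorem}

The proof rests on a necessary condition, valid for any horizon and any
potentials: backward sampling can only dominate if ancestor sampling has no effect
on the law of the new terminal state.

\subsection{A necessary condition for domination}

\begin{lemma}\label{lem:term}
Assume \textup{(U)} and $\Gap(P)>0$. Suppose that $P_B$ is reversible, or
dominates $P$ at lag one, or dominates $P$ in efficiency. Then $P_Ag=Pg$ for every
$g\in L^2(\Q)$ that depends on $x_T$ alone.
\end{lemma}

\begin{proof}
We may assume that $g$ is centred. Tracing and backward sampling draw $J_T$ in the
same way, so $P_Bg=Pg$. If $P_B$ is reversible, then $P_A=P_B$ and we are done.

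Let $H$ be a bounded operator such that $\langle f,Hf\rangle\ge0$ for all $f$, and
suppose that $Hf_0=0$. Then $H+H^*$ is positive semi-definite and its quadratic
form vanishes at $f_0$. So $(H+H^*)f_0=0$, and hence $H^*f_0=0$.

Under lag-one domination, apply this with $H=P-P_B$ and $f_0=g$. Under domination
in efficiency, apply it with
\[
 H=(I-P)^{-1}-(I-P_B)^{-1},\qquad f_0=(I-P)g=(I-P_B)g .
\]
The inverses exist by Theorem~\ref{thm:upper}. We obtain $(I-P_A)^{-1}f_0=g$, that
is, $P_Ag=Pg$.
\end{proof}

\begin{example}
In Models I and II, take $g=\one[x_T=1]$. By Proposition~\ref{prop:cycle},
$\gamma(\xi_0)Pg(\xi_0)\sim\varepsilon$, whereas
$\gamma(\xi_0)P_Ag(\xi_0)=F_{P_B}(\xi_{T+1},\xi_0)=o(\varepsilon)$. So, for every
$T\ge1$ and $N\ge2$, domination in efficiency fails in both settings even without
a parameter.
\end{example}

\begin{example}
The failure does not require extreme parameter values. Assume (R), take unit
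potentials, and let $m_T$ be a positive density. Suppose that $X_{T-1}$ and $X_T$
are dependent, as in a Gaussian autoregression. The free paths are independent
draws from $\Q$, so $P=I/N$ on $L_0^2(\Q)$. Choose a bounded centred $g(x_T)$ such
that $h(x_{T-1})=\E_\Q[g(X_T)\mid X_{T-1}=x_{T-1}]$ is not zero. The free particles
at time $T$ descend from the particles other than $B_{T-1}$, so
\[
 N\,E_{T-1}E_Tg=g+\sum_{i=1}^Nh(X_{T-1}^i)-E_{T-1}h .
\]
Since $E_th=h$ for $t\le T-2$, taking the inner product with $h$ gives
\[
 N\langle h,P_Ag-Pg\rangle=\|h\|^2-\|E_{T-1}h\|^2 .
\]
This is positive, because $\beta_{T-1}$ charges every label and the values
$h(X_{T-1}^i)$ differ with positive probability. By Lemma~\ref{lem:term}, backward
sampling strictly increases the asymptotic variance of some function.
\end{example}

\subsection{Proof of Theorem \ref{thm:char}}

Suppose that particles with weights $w$ are in a uniformly random order, and that
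(C$_0$) is performed with particle $i$ as the ancestor of the reference. Summing
over the uniform label $n$ and using (U), we find that the vector $o$ of the
numbers of free offspring has law
\begin{equation}\label{eq:palm}
 \rho_w^{\,i}(o)=\frac{o^i+1}{Nw^i}\,\rho_w(o+e_i),\qquad \sum_ko^k=N-1,
\end{equation}
where $e_i$ is the $i$th unit vector.

Assume (iv). After (I), the particles are in a uniformly random order. When $T=1$,
the kernels $P$ and $P_B$ therefore depend on the scheme only through
\eqref{eq:palm}, and they coincide with the kernels for multinomial resampling.
For these, (i), (ii) and (iii) are Proposition 9, Theorem 10 and Theorem 11 of
\cite{CS}.

Conversely, assume one of (i), (ii) and (iii), and fix $w$. Consider the following
model on $\X=0{:}N$. The initial state is $k\in1{:}N$ with probability $p_k>0$, and
$G_0(k)=w^k$. From $k$, the chain moves to $0$ or stays at $k$, with probability
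$1/2$ each. Finally, $G_1(0)=1$ and $G_1(k)=r_k>0$.

By non-degeneracy, $P(z,z')>0$ for all paths of positive mass: all the free
particles may start at the initial state of $z'$, and one of them may have an
offspring that completes $z'$. So Lemma~\ref{lem:term} applies to $g=\one[x_1=0]$,
and gives
\[
 Pg(i,0)=P_Ag(i,0),\qquad i\in1{:}N .
\]
Both sides are homogeneous polynomials of degree $N-1$ in $p_{1:N}$. They agree on
the open simplex, so they have the same coefficients. The coefficient of
$\prod_{k\ne i}p_k$ corresponds to the initial systems that contain each state of
$1{:}N$ once, in all possible orders. In such a system, ancestor sampling selects
state $k$ with probability $w^k$. Comparing these coefficients gives
\[
 \Phi_i(r)=\sum_{k=1}^Nw^k\Phi_k(r),\qquad\text{where}\qquad
 \Phi_i(r)=\E_i\Bigl[\Bigl(1+\sum_{k=1}^Nr_k\frac{n_k}{n_0}\Bigr)^{-1}\Bigr].
\]
Here $n_k$ is the number of particles in state $k$ at time $1$. Under $\E_i$, the
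vector $n_{1:N}$ is obtained from $o\sim\rho_w^{\,i}$ by keeping each offspring
with probability $1/2$, and $n_0=N-\sum_{k\ge1}n_k\ge1$.

Thus $\Phi_i(r)$ does not depend on $i$, for any $r\in(0,\infty)^N$. The Taylor
coefficients of this rational function at $r=0$ determine the moments, and hence
the law, of the bounded vector $(n_k/n_0)_{k\ge1}$. This vector determines
$n_{1:N}$, since $N/n_0=1+\sum_{k\ge1}n_k/n_0$. Moreover, if $o$ has sum $N-1$,
the probability that $n_{1:N}=o$ is $2^{-(N-1)}\rho_w^{\,i}(o)$. Hence
$\rho_w^{\,i}$ does not depend on $i$.

The last step is the finite case of the Palm characterisation of binomial
processes \cite{Kallenberg}. For a vector $o$ with sum $N$, put
\[
 q(o)=\rho_w(o)\prod_{k=1}^N\frac{o^k!}{(w^k)^{o^k}} .
\]
By \eqref{eq:palm}, $q(o+e_i)=q(o+e_k)$ for all $i$, $k$ and all $o$ with sum
$N-1$. Such moves connect all the vectors with sum $N$. So $q$ is constant, and
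$\rho_w$ is multinomial. \qed

\section{Discussion and conclusions}\label{sec:disc}

Our results support the use of either backward sampling or ancestor sampling, with
any marginally unbiased scheme and any proposal. The possible loss is below a
factor of two, whereas the gain over long horizons can be very large
\cite{LSV,KLSV}. What is lost outside the setting of \cite{CS} is the guarantee
that the extra step does no harm. By Theorems~\ref{thm:sharp} and~\ref{thm:char},
this is a property of the algorithm and not of the proof.

Using both steps is a natural way to recover a reversible kernel, but its worst
case grows linearly with $T$. A safer way is to choose one of the two at random.
The kernel $(P_A+P_B)/2$ is reversible and has the same Dirichlet form as $P_B$.

Two questions remain. Without a parameter, we have found the best constant for the
Dirichlet form of $P_B$, and shown that $P_B$ can increase asymptotic variances.
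We do not know the best constants for its asymptotic variance or its spectral gap
in that case. Also, the adaptation of backward sampling to residual and systematic
resampling mentioned in \cite[Section 5.3]{CS}, which redraws one ancestor
conditionally on all the others, is a different kernel and is not covered here.

\end{document}
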